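# On the Dynamic Range Lost to Convex Relaxation in Modulo Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Modulo compressed sensing folds linear measurements in order to gain dynamic range. We ask how much of this gain survives when the ℓ₀ objective is replaced by ℓ₁. Dynamic range here is the ratio of the largest amplitude to the worst error, for the best matrix with $m$ rows. The error is taken over all $s$-sparse vectors in $\mathbb R^N$ ($2\le s<N/2$) and all noise at the level of $b$-bit rounding. Let $r(s)$, which is of order $s\log(N/s)$, be the least number of rows of a matrix with the null space property of order $s$. For $m\ge r(s)$, up to terms independent of $b$, we show that ℓ₀ minimization has $mb/(2s)$ bits of dynamic range, while ℓ₁ minimization has between $mb/r(s)$ and $mb/r(s-1)$. The upper bound holds for every convex penalty invariant under permutations and sign changes. For fixed $b\ge4$ and $N\ge4s$, a range $R\ge\max(s,32)$ costs $\Theta(s\log(N/s)+s\log R)$ measurements with ℓ₀ and $\Theta(s\log(N/s)\cdot\log R)$ with ℓ₁. Our main tool is a lattice theorem that reduces any modulo system, at some amplitude scale, to a linear one. It also gives the exact exponent of the dynamic range for compressible signals.**

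***Index Terms*—Modulo compressed sensing, dynamic range, ℓ₁ recovery, geometry of numbers.**

## I. Introduction

A modulo converter avoids saturation by recording its input only up to an integer. The missing integers must then be inferred from the structure of the signal, as in the unlimited sampling theory for band-limited functions [1]. For sparse vectors, Shah and Hegde [2] treated measurements that span two periods, and Musa *et al.* [3] used message passing.

Prasanna, Sriram and Murthy [4] proved that $2s+1$ noiseless modulo measurements are necessary and sufficient to identify all $s$-sparse vectors, whatever their amplitude. They relaxed the ℓ₀ problem to a mixed integer linear program (MILP) with an ℓ₁ objective, and characterized its success by an integer range space property (IRSP). In their experiments the MILP degrades as the amplitude grows. They left open both the noisy case and the sample complexity of the MILP.

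Later work addresses stability. Abdalla *et al.* [5] showed that $O(n\log(1/\lambda))$ random measurements, folded at a small threshold $\lambda$, embed the unit ball of $\mathbb R^n$ stably, and they indicated sparse counterparts. Guo and Xia [6] extended the range of a $d$-dimensional vector with $d+1$ samplers and studied the robustness gained from further samplers. These results do not concern the ℓ₁ program.

We ask the following question. *If the matrix may be designed freely, how much dynamic range does convex relaxation give up?* One might expect ℓ₁ minimization to pay its usual factor $\log(N/s)$ only once, to locate the support. We show that it pays this factor again for every bit of dynamic range. With $m$ measurements of $b$ bits each, uniform recovery, and worst-case noise, our contributions are as follows.

1) We prove that over any long enough range of amplitudes, a modulo system is nearly blind, at some scale, to a subspace of small codimension (Theorem 1).
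2) Up to terms independent of $b$, ℓ₀ minimization has $mb/(2s)$ bits of range when $m\ge2s$ (Theorem 2). When $m\ge r(s)$, ℓ₁ minimization has between $mb/r(s)$ and $mb/r(s-1)$ bits, where $r(s)$ is the number of *linear* measurements that it needs. No symmetric convex penalty exceeds the upper bound (Theorem 3).
3) For $b\ge4$, $N\ge4s$ and range at least $\max(s,32)$, we determine the optimal number of measurements for both programs within absolute constants (Corollary 2).
4) For arbitrary decoders that are stable on compressible signals, we find the exponent of the range exactly (Theorem 5).

Several ingredients have precedents. Lemma 1 extends the systematic precoder of [6] to any number of mixing rows. Theorem 1 minimizes a covolume over sublattices, as in [7], and follows it along a one-parameter family, as in [8]. It is close in aim to the lifting theorem of Gribelyuk *et al.* [9], which simulates an integer sketch by a real sketch with four times as many rows. That theorem does not cover noisy folded measurements, and our exponents require that no constant factor be lost. Theorem 4 combines the sparse packing of [10] with the geometric superposition of codewords used by Do Ba *et al.* [11] for approximately sparse signals.

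*Notation:* Logarithms are in base 2 unless indicated. The vector $u_{\mathcal S}$ agrees with $u$ on $\mathcal S$ and vanishes elsewhere. For $y\in\mathbb R^m$ we write $\|y\|_{\mathbb T}=\min_{v\in\mathbb Z^m}\|y-v\|_\infty$. The orthogonal projection onto a subspace $E$ is $\Pi_E$. We write $c(N,s)$ for a finite quantity that depends only on $N$ and $s$.

## II. Noisy Modulo Compressed Sensing

Throughout, $2\le s<N/2$, the number $b$ is a positive integer, and $\epsilon=2^{-b-1}$. Given $A\in\mathbb R^{m\times N}$, we call $z\in[0,1)^m$ a *reading* of $x\in\mathbb R^N$ if $\|Ax-z\|_{\mathbb T}\le\epsilon$. For example, rounding $Ax$ to $b$ bits modulo 1 gives a reading. For a penalty $f$ and an amplitude bound $H$, consider

$$\min_{w,v} f(w)\quad\text{subject to}\quad\|Aw-z-v\|_\infty\le\epsilon,\quad v\in\mathbb Z^m,\quad\|w\|_1\le H.\tag{P$_f$}$$

The choices $f=\|\cdot\|_0$ and $f=\|\cdot\|_1$ give noisy versions (P₀) and (P₁) of the programs in [4]. In (P₁), which is an MILP, the last constraint has no effect when $\|x\|_1\le H$. We call $f:\mathbb R^N\to\mathbb R$ *symmetric convex* if it is convex and invariant under permutations and sign changes of the coordinates.

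**Definition 1** (Dynamic range)**.** *Let $h,H>0$. The pair $(A,f)$ resolves $(h,H)$ if, for every $s$-sparse $x$ with $\|x\|_1\le H$ and every reading of $x$, all minimizers $\hat x$ of* (P$_f$) *satisfy $\|\hat x-x\|_1\le h$. The dynamic range $R_f(m,b)$ is the supremum of $H/h$ over all $A\in\mathbb R^{m\times N}$ and all resolved $(h,H)$. For the ℓ₀ and ℓ₁ penalties we write $R_0$ and $R_1$.*

We use two elementary facts.

- **(F1)** The vectors $x$ and $x'$ have a common reading if and only if $\|A(x-x')\|_{\mathbb T}\le2\epsilon$.
- **(F2)** Among more than $2^{mb}$ vectors, two have a common reading, because $2^{mb}$ cubes of side $2\epsilon$ tile $[0,1)^m$.

Define

$$\Delta_j(u)=\max_{|\mathcal S|\le j}\big(\|u_{\mathcal S}\|_1-\|u_{\mathcal S^c}\|_1\big).$$

This function is positively homogeneous and 1-Lipschitz for the ℓ₁ norm. For $j<N$, the largest entry outside an optimal $\mathcal S$ has magnitude at least $\|u_{\mathcal S^c}\|_1/N$. Moving it into $\mathcal S$ gives

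$$\Delta_{j+1}(u)\ge\Big(1-\frac1N\Big)\Delta_j(u)+\frac{\|u\|_1}{N}.\tag{1}$$

A matrix has the *null space property* (NSP) of order $j$ if $\Delta_j(u)<0$ for all nonzero $u$ in its kernel. This is equivalent to exact ℓ₁ recovery of all $j$-sparse vectors from linear measurements [12, Ch. 4]. Let $r(j)$ be the least number of rows of such a matrix with $N$ columns. Then $2j\le r(j)\le N$ for $j\le s$, and $r(s)$ lies between two absolute multiples of $s\log(N/s)$ [10], [12, Chs. 9–10].

## III. Modulo and Linear Measurements

### A. From Linear to Modulo Measurements

We first spread $k$ linear measurements over $m$ converters.

**Lemma 1** (Digit matrix)**.** *Let $1\le k\le m$ and $b\ge2$. There are a matrix $M\in\mathbb R^{m\times k}$ with top block $I_k$ and a number $Y\ge\epsilon\,2^{m(b-2)/k}$ with the following property. For each $z$, at most one $v\in\mathbb Z^m$ satisfies $\|My-z-v\|_\infty\le\epsilon$ for some $y$ with $\|y\|_\infty\le Y$. This $v$ can be computed from $z$ in polynomial time.*

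*Proof.* Put $P=2^{b-2}$, $q=\lfloor(m-k)(b-2)/k\rfloor$, $Q=2^q$ and $Y=Q/4$. Then $Y/\epsilon=2^{q+b-1}\ge2^{m(b-2)/k}$.

Let $M$ consist of $I_k$ stacked on a matrix $\Theta\in\mathbb R^{(m-k)\times k}$. If $q=0$, take $\Theta=0$. Otherwise, take $\Theta_{ji}=Q^{i-1}/P^j$ when this number is less than 1, and $\Theta_{ji}=0$ when it is not, in which case it is an integer. The nonzero entries of a row of $\Theta$ are distinct negative powers of 2, so they sum to at most 1.

Suppose that $My=z+v+e$ with $\|e\|_\infty\le\epsilon$ and $\|y\|_\infty\le Y$. For $i\le k$ we have $|z_i+v_i|\le Y+\epsilon<Q/2$, so $v_i$ is determined by $z_i$ and by its residue modulo $Q$. The remaining rows give

$$\Big|z_{k+j}+v_{k+j}-\sum_i\Theta_{ji}(z_i+v_i)\Big|\le2\epsilon=\frac1{4P}.\tag{2}$$

If $q=0$, then $v_1,\dots,v_k$ are already determined. Otherwise, let $V=\sum_{i\le k}Q^{i-1}v_i$. By (2), $z$ determines $V/P^j$ modulo 1 within $1/(4P)$. Once $V$ is known modulo $P^{j-1}$, the candidates for $V/P^j$ modulo 1 are $1/P$ apart, so rounding gives $V$ modulo $P^j$.

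By induction we obtain $V$ modulo $P^{m-k}$, and hence modulo its divisor $Q^k$. This gives $v_1$ modulo $Q$, and therefore $v_1$. Subtracting $v_1$ and dividing by $Q$ gives $v_2$ in the same way, and so on up to $v_k$. Finally, (2) gives each $v_{k+j}$ by rounding. ∎

**Corollary 1.** *In the setting of Lemma 1, let $B\in[-1,1]^{k\times N}$, $A=MB$ and $H=Y$. A reading of any $x$ with $\|x\|_1\le H$ determines a vector $\hat y$ with $\|Bx-\hat y\|_\infty\le\epsilon$. If $\|u\|_1\le\kappa\|Bu\|_\infty$ whenever $\Delta_s(u)\ge0$, then*

$$\log R_1(m,b)\ge\frac{m(b-2)}{k}-\log(2\kappa).$$

*The same bound holds for $R_0$ if $\|u\|_1\le\kappa\|Bu\|_\infty$ for all $2s$-sparse $u$.*

*Proof.* Every feasible $w$ has $\|Bw\|_\infty\le Y$, so all feasible points share the same $v$. Let $\hat y$ consist of the first $k$ entries of $z+v$. Then $\|Bw-\hat y\|_\infty\le\epsilon$ for every feasible $w$, and so $u=x-\hat x$ satisfies $\|Bu\|_\infty\le2\epsilon$.

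Let $x$ be $s$-sparse. For (P₀), $u$ is $2s$-sparse. For (P₁), the inequality $\|\hat x\|_1\le\|x\|_1$ implies $\Delta_s(u)\ge0$. In both cases we may take $h=2\kappa\epsilon$. ∎

*Remark 1:* For these matrices the integer variables are found in advance, so (P₁) reduces to a single linear program.

We call $B\in\mathbb R^{k\times N}$ *normalized* if its entries lie in $[-1,1]$ and some $k$ of its columns form $I_k$. In that case every $y\in\mathbb R^k$ equals $Bu$ for some $u$ with $\|u\|_1\le k\|y\|_\infty$. Any $B$ of rank $k$ can be normalized without changing its kernel: multiply it by the inverse of a $k\times k$ submatrix of largest absolute determinant, and apply Cramer's rule.

### B. From Modulo to Linear Measurements

The converse direction must handle arbitrary matrices, including those of full rank. We use the transference theorem of Banaszczyk [13]: for a lattice of rank $n$ in a Euclidean space of dimension $n$, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$.

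**Theorem 1** (Linearization)**.** *Let $A\in\mathbb R^{m\times N}$, let $r\ge1$ be an integer, and let $0<\eta\le1$. Suppose that $t_0,t_1>0$ satisfy $(t_1/t_0)^r>\eta^{-m}$. Then there are $t\in(t_0,t_1)$ and a subspace $W\subset\mathbb R^N$ of codimension at most $r-1$ such that every $w\in W$ admits $u\in\mathbb R^N$ with*

$$\|u-w\|_2\le mt,\qquad\|Au\|_{\mathbb T}\le\eta\Big(m+\frac{\|w\|_2}{t}\Big).$$

*Proof.* **Step 1: choice of the scale.** Let $\Gamma\subset\mathbb Z^m$ be a subgroup of rank $k$, with real span $E$ and Euclidean covolume $\det\Gamma$ in $E$. Let $\sigma_1\ge\dots\ge\sigma_k\ge0$ be the square roots of the eigenvalues of the quadratic form $\|A^Ty\|_2^2$ on $E$. Define

$$F_t(\Gamma)=\det\Gamma\,\prod_{i=1}^k\max(t\sigma_i,\eta),\qquad\Phi(t)=\min_\Gamma F_t(\Gamma),$$

where $F_t(\{0\})=1$.

We have $F_t(\Gamma)\ge\eta^m\det\Gamma$. Also $\det\Gamma\ge1$, since its square is a positive integer. Only finitely many subgroups have $\det\Gamma\le\eta^{-m}$, so the minimum may be taken over a finite family that does not depend on $t$. Moreover,

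$$\eta^m\le\Phi(t)\le1.$$

Thus $\log\Phi$ is a continuous piecewise linear function of $\log t$ with finitely many pieces. By hypothesis, its average slope between $t_0$ and $t_1$ is less than $r$. Hence, on some open subinterval, a single $\Gamma$ attains the minimum and $\log F_t(\Gamma)$ is linear with slope less than $r$. Fix this $\Gamma$ and a point $t$ of the subinterval.

The slope is the number of indices with $t\sigma_i>\eta$. Therefore at most $r-1$ singular values of $\Pi_EA$ exceed $\eta/t$. Let $W$ be the orthogonal complement of the corresponding right singular vectors. Then

$$\|\Pi_EAw\|_2\le\frac\eta t\|w\|_2\qquad(w\in W).\tag{3}$$

**Step 2: integer vectors outside $E$ are far from $E$.** Let $G=t^2AA^T+\eta^2I$, and write $\operatorname{dist}_G$ and $\det_G$ for distance and covolume in the norm $(y^TGy)^{1/2}$. Then

$$\det\nolimits_G\Gamma=F_t(\Gamma)\prod_{i=1}^k\varphi(\sigma_i),\qquad\varphi(\sigma)=\frac{\sqrt{t^2\sigma^2+\eta^2}}{\max(t\sigma,\eta)}.$$

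The function $\varphi$ increases from 1 to $\sqrt2$ and then decreases towards 1.

Take $y\in\mathbb Z^m\setminus E$, and let $\sigma'_1\ge\dots\ge\sigma'_{k+1}$ be the numbers associated with $\Gamma'=\Gamma+\mathbb Zy$. By Cauchy interlacing, $\sigma'_i\ge\sigma_i\ge\sigma'_{i+1}$, so the intervals $[\sigma_i,\sigma_i']$ have disjoint interiors. The total decrease of $\log\varphi$ over these intervals is therefore at most $\log\sqrt2$. Since $F_t(\Gamma')\ge F_t(\Gamma)$, we obtain

$$\operatorname{dist}_G(y,E)=\frac{\det_G\Gamma'}{\det_G\Gamma}\ge\varphi(\sigma'_{k+1})\prod_{i=1}^k\frac{\varphi(\sigma'_i)}{\varphi(\sigma_i)}\ge\frac1{\sqrt2}.\tag{4}$$

**Step 3: covering $E^\perp$.** Give the Euclidean orthogonal complement $E^\perp$ the norm $\|p\|_*=(p^TG^{-1}p)^{1/2}$. Since $E$ is spanned by integer vectors, $\Lambda=\mathbb Z^m\cap E^\perp$ is a lattice of full rank in $E^\perp$. It is also a direct summand of $\mathbb Z^m$.

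Every nonzero homomorphism $\Lambda\to\mathbb Z$ therefore has the form $p\mapsto\langle y,p\rangle$ with $y\in\mathbb Z^m\setminus E$. Its norm as a functional on $(E^\perp,\|\cdot\|_*)$ is $\operatorname{dist}_G(y,E)$. By (4) and transference, every point of $E^\perp$ is within $\|\cdot\|_*$-distance $m$ of $\Lambda$. This holds trivially if $E^\perp=\{0\}$.

**Step 4: construction of $u$.** Given $w\in W$, choose $v\in\Lambda$ such that $p=Aw-\Pi_EAw-v$ has $\|p\|_*\le m$. Put $\xi=G^{-1}p$. Then

$$p=t^2AA^T\xi+\eta^2\xi,\qquad t^2\|A^T\xi\|_2^2+\eta^2\|\xi\|_2^2=\|p\|_*^2\le m^2.$$

Set $u=w-t^2A^T\xi$. Then $\|u-w\|_2\le mt$ and $Au-v=\Pi_EAw+\eta^2\xi$. By (3), the last vector has Euclidean norm at most $\eta\|w\|_2/t+\eta m$. ∎

## IV. Dynamic Range of ℓ₀ Minimization

The next theorem is the benchmark for the relaxation.

**Theorem 2** (ℓ₀ range)**.** *For all $m$ and $b$,*

$$\log R_0(m,b)\le\frac{mb}{2s}+2.$$

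*If $m\ge2s$ and $b\ge2$, then $\log R_0(m,b)\ge m(b-2)/(2s)-c(N,s)$. If $m\ge4s$, then*

$$\log R_0(m,b)\ge\frac{m(b-3)}{2s}-5\log(9N).$$

*Proof.* Put $k=2s$ and suppose that $(h,H)$ is resolved. A $k$-sparse vector is a difference of two $s$-sparse vectors with disjoint supports. Hence (F1) gives

$$\|Au\|_{\mathbb T}>2\epsilon\quad\text{for all $k$-sparse $u$ with }2h<\|u\|_1\le H.\tag{5}$$

In the ℓ₁ ball of radius $H/2$ on the first $k$ coordinates, take a maximal set with pairwise distances greater than $2h$. By volume, it has at least $(H/4h)^k$ elements. By (5) and (F2), it has at most $2^{mb}$. This proves the upper bound.

For the first lower bound, apply Corollary 1 to a normalized $k\times N$ matrix in which any $k$ columns are independent. Compactness gives a finite $\kappa$.

For the second, let the entries of $A$ be independent and uniform on $[-1,1]$. Set

$$\lambda_0=216N^3,\qquad\lambda_1=\frac{(12\epsilon)^{-m/k}}{24N}.$$

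Call a $k$-sparse $g\in\mathbb Z^N$ *bad* if $\lambda_0\le\|g\|_\infty\le\lambda_1$ and $\|(2\epsilon/k)Ag\|_{\mathbb T}\le3\epsilon$.

Condition on all columns of $A$ except one at which $|g_i|$ is largest. The entries of $(2\epsilon/k)Ag$ are then independent and uniform on intervals of length $4\epsilon\|g\|_\infty/k$. Each lies within $3\epsilon$ of an integer with probability at most

$$6\epsilon+\frac{3k}{2\|g\|_\infty}\le\max\Big(12\epsilon,\frac{3k}{\|g\|_\infty}\Big).$$

For $\lambda\ge1$, at most $(6N\lambda)^k$ such integer vectors have $\lambda\le\|g\|_\infty<2\lambda$. Sum over $\lambda=2^j\lambda_0\le\lambda_1$ with $j\ge0$, and use $m\ge2k$. The expected number of bad vectors is at most

$$2(6N\lambda_1)^k(12\epsilon)^m+2\Big(\frac{54Nk^2}{\lambda_0}\Big)^k\le4^{1-k}<1.$$

Fix $A$ with no bad vector, and put $h=4\epsilon\lambda_0$ and $H=\epsilon\lambda_1/(2k)$. The error $u=x-\hat x$ of (P₀) is $k$-sparse, with $\|u\|_1\le2H$ and $\|Au\|_{\mathbb T}\le2\epsilon$.

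Suppose that $\|u\|_1>h$. Then $2\lambda_0<\|(k/2\epsilon)u\|_\infty\le\lambda_1/2$. Round $(k/2\epsilon)u$ to a nearest integer vector $g$. Since $\|u-(2\epsilon/k)g\|_1\le\epsilon$, the vector $g$ is bad, a contradiction. Thus $(h,H)$ is resolved, and

$$\frac Hh=\frac{\lambda_1}{8k\lambda_0}\ge\frac{2^{m(b-3)/k}}{(9N)^5}.\qquad∎$$

## V. Convex Relaxation

### A. A Local Integer Range Space Property

The IRSP of [4] requires $\Delta_s(u)<0$ for all nonzero $u$ with $Au\in\mathbb Z^m$. The following lemma gives its counterpart for bounded amplitude and noise, for all symmetric convex penalties at once.

**Lemma 2** (Necessary condition)**.** *Let $f$ be symmetric convex, and let $(A,f)$ resolve $(h,H)$. If $\|u\|_1\le H/2$ and $\|Au\|_{\mathbb T}\le2\epsilon$, then $\Delta_s(u)\le h$.*

*Proof.* Suppose that $\Delta_s(u)>h$. Let $\mathcal S$ index the $s$ entries of $u$ of largest magnitude, and let $\tau=\min_{i\in\mathcal S}|u_i|$. Let $\theta$ vanish off $\mathcal S$, with $\theta_i\in\{-1,1\}$ and $\theta_iu_i=|u_i|$ on $\mathcal S$. Define

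$$x=\tau\theta+u_{\mathcal S},\qquad w=x-u=\tau\theta-u_{\mathcal S^c}.$$

Then $x$ is $s$-sparse, $\|x\|_1\le H$, $\|w\|_\infty\le\tau$ and $\|w\|_1<\|x\|_1-h$.

By (F1), $x$ and $w$ have a common reading. The feasible set of (P$_f$) for this reading is compact and nonempty, so a minimizer $\hat x$ exists. Since $\|\hat x-x\|_1\le h$,

$$\|\hat x_{\mathcal S}\|_1\ge\|x\|_1-h>\|w\|_1\ge s\tau.$$

The sum of the $j$ largest magnitudes of $\hat x$ is therefore at least $j\tau$ for $j\le s$, and at least $\|w\|_1$ for $j\ge s$. In both cases it is at least the corresponding sum for $w$.

By the standard characterization of weak majorization [14, Ch. 2], $w$ lies in the convex hull of the signed permutations of $\hat x$. Hence $f(w)\le f(\hat x)$, so $w$ is also a minimizer. But $\|w-x\|_1=\|u\|_1\ge\Delta_s(u)>h$, a contradiction. ∎

### B. High Resolution

**Theorem 3** (ℓ₁ range)**.** *For every symmetric convex $f$ and all $m$ and $b$,*

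$$\log R_f(m,b)\le\frac{m\big(b+\log(3mN^{3/2})\big)}{r(s-1)}+\log(6N).\tag{6}$$

*For $b\ge2$,*

$$\log R_1(m,b)\ge\frac{m(b-2)}{r(s)}-c(N,s)\qquad\text{if }m\ge r(s),\tag{7}$$

$$\log R_1(m,b)\ge\frac{m(b-2)}{r(s+1)}-\log(2N^2)\qquad\text{if }m\ge r(s+1).\tag{8}$$

*Proof.* Let $(A,f)$ resolve $(h,H)$. Put $r=r(s-1)$ and

$$K=3mN^{3/2},\qquad\eta=\frac{2\epsilon}K,\qquad t_0=\frac h{m\sqrt N},\qquad t_1=\frac H{2K}.$$

Since $t_1/t_0=H/(6Nh)$, the bound (6) follows once we show that $(t_1/t_0)^r\le\eta^{-m}$.

If this fails, Theorem 1 provides $t\in(t_0,t_1)$ and a subspace $W$ of codimension less than $r(s-1)$. By the definition of $r(s-1)$, some nonzero $w\in W$ has $\Delta_{s-1}(w)\ge0$. By (1), $\Delta_s(w)\ge\|w\|_1/N$.

Scale $w$ so that $\|w\|_1=2mN^{3/2}t$. The vector $u$ supplied by Theorem 1 satisfies $\|u-w\|_1\le m\sqrt N\,t$. Therefore

$$\|u\|_1\le Kt\le\frac H2,\qquad\|Au\|_{\mathbb T}\le\eta K=2\epsilon,\qquad\Delta_s(u)\ge m\sqrt N\,t>h.$$

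This contradicts Lemma 2 and proves (6).

For (7), take a normalized $B$ with $r(s)$ rows and the NSP of order $s$. The function $\|Bu\|_\infty$ is positive on the compact set $\{\|u\|_1=1,\ \Delta_s(u)\ge0\}$. Hence Corollary 1 applies with a finite $\kappa$.

For (8), take a normalized $B$ with $r(s+1)\le N$ rows and the NSP of order $s+1$. Let $\Delta_s(u)\ge0$, and write $u=u'+u''$ with $Bu'=0$ and $\|u''\|_1\le N\|Bu\|_\infty$. Since $\Delta_{s+1}(u')\le0$, (1) gives

$$0\le\Delta_s(u')+\|u''\|_1\le-\frac{\|u'\|_1}{N-1}+\|u''\|_1.$$

Thus $\|u\|_1\le N\|u''\|_1$, and Corollary 1 applies with $\kappa=N^2$. ∎

*Remark 2:* Fix $m\ge r(s)$ and let $b\to\infty$. By Theorems 2 and 3, all limit points of $\log R_1/\log R_0$ lie between $2s/r(s)$ and $2s/r(s-1)$. The two endpoints are close for most $s$. Indeed, $r$ is nondecreasing with values in $[2,N]$, so $r(s)>(1+\delta)r(s-1)$ for at most $\log N/\log(1+\delta)$ values of $s$.

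*Remark 3:* The design of the matrix is essential. Fix $A$ of rank $m$, let $a=\max|A_{ij}|$, and suppose that ℓ₁ minimization resolves $(h,H)$ with $H>h$. Every $z\in[0,1)^m$ has a preimage of ℓ₁ norm at most some constant $c_A$, so $H\le c_A+h$. A 1-sparse vector of norm $\min(H,2\epsilon/a)$ shares a reading with $0$, so $h\ge2\epsilon/a$. Hence $H/h\le1+ac_A2^b$. For such a matrix the ℓ₁ range grows no faster in $b$ than that of a single ordinary converter. This applies almost surely to the i.i.d. matrices of [4] when $m\le N$, although i.i.d. matrices attain the ℓ₀ exponent in the proof of Theorem 2.

### C. Arbitrary Resolution

The bound (6) is accurate only when $b$ is large compared with $\log(mN)$. The next theorem avoids this restriction at the cost of absolute constants.

**Theorem 4** (All bit depths)**.** *For every symmetric convex $f$ and all $m$ and $b$,*

$$\log R_f(m,b)\le\frac{14\,mb}{s\log(N/2s)}+4.$$

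*Moreover, $R_f(m,b)>6$ implies $14m\ge s\log(N/2s)$. Conversely, there is an absolute constant $C$ such that, for $b\ge2$ and $m\ge Cs\log(N/s)$,*

$$\log R_1(m,b)\ge\frac{m(b-2)}{Cs\log(N/s)}-\log(C\sqrt s).$$

*Proof.* Let $d=\lfloor s/2\rfloor\ge s/3$. By [12, Lemma 10.12], there are at least $(N/4d)^{d/2}$ subsets of $\{1,\dots,N\}$ of size $d$ whose pairwise intersections have size less than $d/2$. Let $\mathcal C$ consist of their indicator vectors divided by $d$. These vectors have unit ℓ₁ norm. Their differences are $s$-sparse, and

$$\log|\mathcal C|\ge\frac s6\log\frac N{2s},\qquad1<\|c-c'\|_1\le2\quad(c\ne c'\in\mathcal C).\tag{9}$$

Let $(A,f)$ resolve $(h,H)$, and put $J=\lfloor\log_5(H/2h)\rfloor$. For the first claim we may assume $J\ge1$, since otherwise $H/h<10$. Consider the vectors

$$2h\sum_{j=0}^{J-1}5^jc_j,\qquad c_0,\dots,c_{J-1}\in\mathcal C.$$

Let $u$ be the difference of two such vectors with different coefficient sequences, and let $j$ be the largest index at which the sequences differ. The terms of lower index have total norm less than $h5^j$. Thus

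$$\Delta_s(u)>2h5^j-h5^j\ge h,\qquad\|u\|_1<h5^J\le H/2.$$

By Lemma 2, no two of these vectors have a common reading. Hence $|\mathcal C|^J\le2^{mb}$ by (F2). The first claim follows from (9) and $\log(H/h)<1+(J+1)\log5$.

Next suppose that $H/h\ge6$. Lemma 2 and homogeneity give $\Delta_s(u)\le\|u\|_1/3$ on $\ker A$. For $g=c-c'\ne0$ and $u\in\ker A$,

$$\|g\|_1=\Delta_s(g)\le\tfrac13\|u\|_1+\|g-u\|_1\le\tfrac13\|g\|_1+\tfrac43\|g-u\|_1.$$

So $\|g-u\|_1>1/2$. The image of $\mathcal C$ is therefore $\frac12$-separated in the unit ball of the quotient $\ell_1^N/\ker A$, whose dimension is at most $m$. Comparing volumes gives $|\mathcal C|\le5^m$, which proves the second claim.

For the converse we use [12, Theorems 6.13 and 9.2]. They provide a matrix $B\in\{-1,1\}^{k\times N}$ with $k\le Cs\log(N/s)$, and absolute constants $\rho<1$ and $\beta$, such that

$$\|u_{\mathcal S}\|_2\le\frac\rho{\sqrt s}\|u_{\mathcal S^c}\|_1+\frac\beta{\sqrt k}\|Bu\|_2\qquad(u\in\mathbb R^N,\ |\mathcal S|\le s).$$

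If $\|u_{\mathcal S^c}\|_1\le\|u_{\mathcal S}\|_1$, this yields $\|u\|_1\le2\beta\sqrt s\,\|Bu\|_\infty/(1-\rho)$. Apply Corollary 1 and enlarge $C$ if necessary. ∎

**Corollary 2** (Sample complexity)**.** *Let $N\ge4s$, $b\ge4$ and $R\ge\max(s,32)$. For $p\in\{0,1\}$, let $m_p$ be the least $m$ with $R_p(m,b)\ge R$. Then, with absolute implied constants,*

$$m_0=\Theta\Big(s+\frac{s\log(N/s)+s\log R}{b}\Big),\qquad m_1=\Theta\Big(s\log(N/s)\Big(1+\frac{\log R}b\Big)\Big).$$

*Proof.* The upper bounds follow from Theorems 2 and 4, because $\log s\le\log R$ and $b-3\ge b/4$.

For the lower bounds, note that $\log(N/2s)\ge\frac12\log(N/s)$ and $\log R-4\ge\frac15\log R$. The first two claims of Theorem 4 then give the bound on $m_1$.

Theorem 2 gives $m_0b\ge2s(\log R-2)$. Now take a matrix with $m_0$ rows for which (P₀) resolves a pair with $H>4h$. By (5), its kernel contains no nonzero $2s$-sparse vector, so $m_0\ge2s$. By (5) and (9), no two vectors of $(H/2)\mathcal C$ have a common reading, so $m_0b\ge\log|\mathcal C|$. These three inequalities give the bound on $m_0$. ∎

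## VI. Compressible Signals

We finally allow any decoder, but require instance optimality in the sense of [15]. Let $d_s(x)$ be the ℓ₁ distance from $x$ to the $s$-sparse vectors, and fix $D>0$. Let $r_D$ be the least $k$ for which some $B\in\mathbb R^{k\times N}$ and some map $\phi$ satisfy

$$\|\phi(Bx)-x\|_1\le D\,d_s(x)\qquad(x\in\mathbb R^N).$$

Then $2s\le r_D\le N$. Let $R^D(m,b)$ be the supremum of $H/h$ over all $A\in\mathbb R^{m\times N}$ and all maps $\psi$ such that

$$\|\psi(z)-x\|_1\le D\,d_s(x)+h\tag{10}$$

whenever $\|x\|_1\le H$ and $z$ is a reading of $x$.

**Theorem 5** (Exact exponent)**.** *For $m\ge r_D$ and $b\ge2$,*

$$\log R^D(m,b)=\frac{mb}{r_D}+O(1),$$

*where the implied constant depends only on $m$, $N$, $s$ and $D$.*

*Proof.* Put $k=r_D$ and take an optimal pair $(B,\phi)$. By minimality $B$ has rank $k$, so we may assume that it is normalized. The vector $\hat y$ of Corollary 1 equals $Bx'$ for some $x'$ with $\|x'-x\|_1\le k\epsilon$. Hence $\psi(z)=\phi(\hat y)$ satisfies (10) with $h=(1+D)k\epsilon$ and $H=Y$. This proves the lower bound.

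For the upper bound, define for a finite family of points

$$\omega(x_1,\dots,x_n)=\min_{c\in\mathbb R^N}\max_j\big(\|c-x_j\|_1-D\,d_s(x_j)\big).$$

This quantity is positively homogeneous. It changes by at most $(1+D)\delta$ when each point moves by at most $\delta$ in ℓ₁.

Let $W$ have codimension $k-1$. By the definition of $r_D$, there is a coset of $W$ for which the balls $\{c:\|c-x\|_1\le D\,d_s(x)\}$, with $x$ in the coset, have no common point. These balls are compact, so finitely many of them already have no common point. After scaling, we obtain points $x_1,\dots,x_n$ in the open unit ℓ₁ ball, with differences in $W$ and with $\omega>0$.

For a subspace $W'$ near $W$, the points $x_1+\Pi_{W'}(x_j-x_1)$ stay in the unit ball and retain at least half of this value of $\omega$. By compactness of the Grassmannian, there is $\gamma\in(0,1]$, depending only on $N,s,D$, such that every subspace of codimension at most $k-1$ admits such a family with $\omega\ge\gamma$.

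Now suppose that (10) holds, and put

$$L=\frac{2(1+D)m\sqrt N}\gamma,\qquad\eta=\frac\epsilon{m+2L},\qquad t_0=\frac{2h}{\gamma L},\qquad t_1=\frac H{2L}.$$

Assume that $(t_1/t_0)^k>\eta^{-m}$. Take $t$ and $W$ from Theorem 1, and take a family $x_1,\dots,x_n$ for $W$. Let $u_j$ be the vector that the theorem assigns to $Lt(x_j-x_1)$, and set $x'_j=Ltx_1+u_j$. Then

$$\|x'_j-Ltx_j\|_1\le m\sqrt N\,t,\qquad\|x_j'\|_1\le2Lt\le H,\qquad\|Au_j\|_{\mathbb T}\le\epsilon.$$

The fractional part of $LtAx_1$ is a reading of every $x'_j$. Thus (10) implies $\omega(x'_1,\dots,x'_n)\le h$. On the other hand,

$$\omega(x'_1,\dots,x'_n)\ge\gamma Lt-(1+D)m\sqrt N\,t=\frac{\gamma Lt}2>h.$$

This contradiction shows that $H/h\le(4/\gamma)\big((m+2L)/\epsilon\big)^{m/k}$. ∎

## VII. Conclusions

With a well-designed matrix and high resolution, the bits of dynamic range of a modulo system are the total converter bits $mb$ divided by the number of linear measurements that the decoder needs. We proved this exactly, up to terms independent of $b$, for ℓ₀ minimization and for instance optimal decoding. For ℓ₁ minimization we proved it up to one unit of sparsity. At fixed resolution, in the range of Corollary 2, convex relaxation turns the sum of the costs of support and amplitude into a product.

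Two questions remain open. We have not determined whether $r(s-1)$ in (6) can be replaced by $r(s)$. We also do not know the sharp constant in Theorem 4 when $b$ is fixed.
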